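# Beyond Preconditioning: When Do Heads Trained Only on the Source Transfer?

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive representation is linearly transferable if a linear classifier fitted on a source domain stays accurate on a target domain. HaoChen, Wei, Kumar and Ma (2022) prove this on general positive-pair graphs, but their classifier is preconditioned with the feature covariance of all domains, including the target. We ask whether a head that sees only source features can transfer. The answer is governed by the regularization strength $\sigma$ of the contrastive loss. At the usual values of $\sigma$, nearly all target features can be exactly orthogonal to all source features, even though no positive pair joins two classes. No source-only head, linear or not, can then guarantee much more than chance accuracy. At small $\sigma$, ordinary ridge regression transfers on general graphs. For two classes and weakly linked clusters, we find its limiting worst-case error in closed form and show that it is optimal among source-only heads up to a factor of two. The max-margin probe behaves differently: at any fixed $\sigma$, enough labeled data can make it misclassify the entire target.

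## 1 Introduction

A simple recipe for unsupervised domain adaptation is to pre-train contrastive features on both domains and fit a linear head on the labeled source (Shen et al., 2022). HaoChen et al. (2022) call its success *linear transferability*. They trace it to a mild property of the positive-pair graph: each target class is linked more strongly to its own source class than to the others.

Their theorems concern a particular head, preconditioned feature averaging (PFA). It multiplies the source class means by $\Sigma^{t-1}$, where $\Sigma$ is the feature covariance of the whole population. The bounds are vacuous unless $t$ is large. Target data is therefore used twice, once to learn the features and again to build the head. This leaves a basic question open. *Do the features alone transfer, or is the second use of the target essential?*

We show that this depends on the strength $\sigma$ with which the loss pushes $\Sigma$ towards the identity. HaoChen et al. (2022) introduce this parameter and set it to $2$ to make a matrix positive semidefinite. Let $\alpha$ bound the fraction of a point's edges that leave its cluster, let $\rho$ be its excess expansion towards the correct source class, and let $\lambda$ be the spectral gap inside the clusters. As $\alpha\to0$, the largest fraction of the target that can be invisible to the source is

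$$
\mu^*(\kappa,\theta)=\frac{\kappa\Psi(\theta)}{1+\kappa\Psi(\theta)},\qquad
\Psi(\theta)=\begin{cases}1/\theta-1,&\theta\le 3/4,\\ e^{3-4\theta}/(4\theta),&\theta\ge 3/4,\end{cases}
\tag{1}
$$

where

$$
\kappa=\frac{\alpha}{\rho},\qquad \theta=\frac{\lambda}{\sigma}\cdot\frac{\kappa}{\kappa-1}.
$$

For two classes, the ridge probe has error at most $\mu^*$ plus a second-order term (Theorem 3.1). Every source-only learner can be forced to err on about half that fraction (Theorem 3.2). For large $\alpha/\rho$, this gives a sharp transition from vanishing error to chance at

$$\sigma=\frac{4\lambda}{\ln(\alpha/\rho)}.$$

So access to target features is necessary at $\sigma=2$, and it can be dropped after pre-training with a small $\sigma$. The max-margin probe with $n$ labels per class needs a much smaller value, $\sigma\asymp\lambda\rho/(\alpha\ln n)$ (Theorem 3.3).

The main technical step is an optimal tail inequality for functions whose Laplacian is bounded above and below, on an arbitrary graph with a spectral gap (Lemma B.1).

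**Additional Related Works.** The spectral framework is due to HaoChen et al. (2021), who prove linear separability. HaoChen and Ma (2022) study the same loss as we do within restricted model classes. The closest positive result for a source-only head is that of Shen et al. (2022), who analyze a squared-loss probe on stochastic block models. There, all points of a cluster have the same expected connectivity, whereas the effect we study comes from variation within a cluster. Garg et al. (2023) show, in a Gaussian model with spurious features, that a source probe can be suboptimal and that self-training helps. Our upper bounds hold on general clustered graphs, and our main lower bound holds for all source-only learners.

The expansion in Appendix A is standard perturbation theory (Kato, 1966). That a spectral gap gives exponential tails goes back to Gromov and Milman (1983), for Lipschitz functions. The proof of Lemma B.1 borrows the level-set method of Talenti (1976) and one-dimensional ideas from extremal strings (Krein, 1955) and weighted Hardy inequalities (Muckenhoupt, 1972). We do not know an earlier statement of the inequality itself.

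## 2 Preliminaries

**The positive-pair graph.** Let $\mathcal X$ be finite and let $w(x,x')$ be a symmetric probability distribution on pairs, with marginal $w(x)>0$. Self-loops are allowed. We extend $w$ to sets by summation and write $\phi(A,A')=w(A,A')/w(A)$ for the expansion from $A$ to $A'$.

**Generalized spectral contrastive loss.** For $f:\mathcal X\to\mathbb R^k$ and $\sigma>0$, let

$$
\mathcal L_\sigma(f)=\mathbb E_{(x,x^+)\sim w}\|f(x)-f(x^+)\|^2+\sigma\|\Sigma-I\|_F^2,\qquad \Sigma=\mathbb E_{x\sim w}[f(x)f(x)^\top].
$$

A *minimizer* is a global minimizer over all such $f$. If $f$ is a minimizer, so is $Of$ for every orthogonal matrix $O$.

### 2.1 Clustering assumptions

The set $\mathcal X$ is partitioned into $m$ clusters. Among them are source classes $S_1,\dots,S_r$ and target classes $T_1,\dots,T_r$, with unions $S$ and $T$. Points of $S_i\cup T_i$ have label $i$. Throughout, $r\ge2$ and $0<\rho<\alpha$.

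**Assumption 2.1 (Cross-cluster connections).** $\phi(x,\mathcal X\setminus C)\le\alpha$ for every cluster $C$ and every $x\in C$.

**Assumption 2.2 (Intra-cluster gap).** For every cluster $C$ and every $g:C\to\mathbb R$ with $\sum_{x\in C}w(x)g(x)=0$,

$$\frac12\sum_{x,x'\in C}w(x,x')(g(x)-g(x'))^2\ge\lambda\sum_{x\in C}w(x)g(x)^2 .$$

**Assumption 2.3 (Relative expansion).** $\phi(x,S_i)-\phi(x,S_j)\ge\rho$ for all $i\ne j$ and $x\in T_i$.

All three follow from the assumptions of HaoChen et al. (2022). The first is identical to theirs. Their intra-cluster conductance $\gamma$ gives $\lambda=\gamma^2/2$ by Cheeger's inequality, and conversely Assumption 2.2 gives $\gamma=\lambda/2$. Their Assumption 3.1 includes

$$\phi(x,S_i)\ge\rho,\qquad \phi(x,S_j)\le\rho/8\qquad(x\in T_i,\ j\ne i),\tag{2}$$

which implies Assumption 2.3 with $7\rho/8$ in place of $\rho$.

## 3 Main Results on Source-Only Transfer

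A *source-only learner* is any procedure, possibly randomized, that receives the features, weights and labels of all points of $S$ and returns a map $h:\mathbb R^k\to[r]$. It may know all the parameters, and $h$ need not be linear. Its target error $\mathcal E_T$ is the probability that $h(f(x))$ is wrong, for $x\sim w$ conditioned on $T$.

The main example is the *ridge probe* with penalty $\zeta>0$. It predicts $\arg\max_i\langle\beta_i,f(x)\rangle$, where

$$\beta_i=\arg\min_\beta\ \sum_{x\in S}w(x)\big(\langle\beta,f(x)\rangle-\mathbb 1[x\in S_i]\big)^2+\zeta\|\beta\|^2 .$$

For $\zeta=\infty$ we use the limiting direction $\beta_i=\sum_{x\in S_i}w(x)f(x)$. This *class-mean head* is PFA with $t=1$.

We call $k$ *admissible* if $k=m$, or if $k\ge m$ and $\sigma\le\lambda$. Put

$$\nu=\min\{\sigma,\lambda\},\qquad \delta=\frac{88\alpha^2}{\lambda\nu}+\frac{36\alpha^2}{\zeta\nu^2}.$$

The following theorem is proved in Appendix C.

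**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold, $4\alpha\le\nu$, and $k$ is admissible. For every minimizer of $\mathcal L_\sigma$, every $\zeta\in(0,\infty]$ and every $\eta\in(0,1)$, the ridge probe satisfies*

$$
\mathcal E_T\le(r-1)\,\mu^*\big(\kappa,(1-\eta)\theta\big)+\Big(\frac{2\sigma\delta}{\eta\rho}\Big)^2\frac{w(S)}{w(T)} .
\tag{3}
$$

*If $\sigma\le\lambda$ and (2) holds in place of Assumption 2.3, then for any number of classes*

$$
\mathcal E_T\le 9\kappa\,e^{4-2\lambda/\sigma}+\Big(\frac{8\sigma\delta}{\rho}\Big)^2\frac{w(S)}{w(T)} .
\tag{4}
$$

For $\sigma\le\lambda$ and $\zeta\ge\lambda/\sigma$, we have $\sigma\delta/\rho=O(\alpha^2/(\lambda\rho))$. With comparable domains, the last terms are thus small once $\rho\gg\alpha^2/\lambda$, a condition that the guarantee for PFA also needs.

The first term of (3) does not vanish as $\alpha\to0$ with $\kappa$ fixed. The next theorem, proved in Appendix D, shows that it is unavoidable.

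**Theorem 3.2.** *Fix $r\ge2$, $k\ge2r$, $\kappa>1$, $\theta>0$ and $0<\mu<\mu^*(\kappa,\theta)$. There is $\lambda_0>0$, equal to $1$ if $\theta\le3/4$, with the following property. Let $0<\lambda<\lambda_0$ and $\sigma=\lambda\kappa/(\theta(\kappa-1))$. Let $\alpha$ be sufficiently small and $\rho=\alpha/\kappa$. Then there are two graphs that satisfy Assumptions 2.1–2.3, have $2r$ clusters of equal weight, and have no edge between different classes, such that:*

1. *On the first graph, for every minimizer of $\mathcal L_\sigma$, at least a $\mu$ fraction of each target class has features orthogonal to the features of every source point.*
2. *On the first graph, every source-only learner has expected target error at least $(1-1/r)\mu$ for some minimizer.*
3. *On the second graph, every ridge probe has target error at least $\mu$ for every minimizer.*

These theorems have three consequences.

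**The worst-case error.** Take $r=2$, admissible $k$ and $w(S)=O(w(T))$. Fix $\kappa$ and $\theta$, and let $\alpha\to0$ and then $\lambda\to0$. The worst-case error of the ridge probe tends to exactly $\mu^*$. The minimax error over all source-only learners is asymptotically between $\mu^*/2$ and $\mu^*$. We do not determine its position in that interval. If $\theta\le 3/4$ and $\lambda<1$, the limit in $\lambda$ is not needed.

**The threshold.** Let $\sigma=c\lambda/\ln\kappa$ and $\kappa\to\infty$. By (1), $\mu^*\to0$ if $c\le4$, and $\mu^*\to1$ if $c>4$. The transition is already steep at moderate values. The table evaluates (1) at $\lambda=0.1$.

| | $\sigma=2$ | $\sigma=1$ | $\sigma=0.1$ | $\sigma=0.05$ |
|---|---|---|---|---|
| $\alpha/\rho=2$ | 0.947 | 0.889 | 0.0017 | $3\cdot10^{-7}$ |
| $\alpha/\rho=100$ | 0.9995 | 0.9989 | 0.897 | 0.071 |

**Target features are necessary at $\sigma=2$.** For small $\alpha$ and $k\ge4r$, the graphs of Theorem 3.2 meet every hypothesis of Theorem 3.2 of HaoChen et al. (2022). PFA therefore has error tending to $0$ on them. Yet with $\lambda=0.1$ and $\alpha=2\rho$, a source-only learner must guess on 94% of the target.

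One can read the preconditioner as lowering $\sigma$ after training. At $\sigma=2$, PFA weights a Laplacian eigenvalue $s$ by $(1-s/2)^t\approx1-ts/2$. The class-mean head at strength $\sigma$ weights it by $1-s/\sigma$. The two agree to first order when $\sigma=2/t$.

### 3.1 Transfer with the max-margin probe

On separable data, gradient descent on the unregularized logistic loss converges in direction to the max-margin classifier (Soudry et al., 2018). Let $r=2$ and draw $n$ independent examples from each source class. The *max-margin probe* is the shortest $\beta$ with $\langle\beta,f(x)\rangle\ge1$ on the examples from $S_1$ and $\langle\beta,f(x)\rangle\le-1$ on those from $S_2$. If no such $\beta$ exists, we count the error as $1$. The following theorem is proved in Appendix E.

**Theorem 3.3.** *Fix $\kappa,\lambda,\sigma$. Let $r=2$, let all clusters have equal weight, and let $k$ be admissible.*

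1. *For fixed $m$ and $n$, as $\alpha\to0$, the expected target error of the max-margin probe is at most $(2n+1)e^{4-\lambda/(\kappa\sigma)}+o(1)$. This is uniform over graphs satisfying Assumptions 2.1–2.3 and over minimizers.*
2. *Let $\kappa\ge3$ and $\lambda\le1/10$. For all sufficiently small $\alpha$, there is a four-cluster graph satisfying Assumptions 2.1–2.3 and (2) on which the class-mean head has target error $0$. On this graph, for every $n$, the max-margin probe has target error $1$ with probability at least*
$$1-2\exp\Big(-\frac{n}{22\kappa}\,e^{-14\lambda/(\kappa\sigma)}\Big).$$

For large $n\ge\kappa^2$, the critical strength is therefore of order $\lambda/(\kappa\ln n)$, against $\lambda/\ln\kappa$ for the class-mean head. In particular, more labels can destroy transfer.

In the worst case, then, the max-margin probe is weaker than the class-mean head, which is weaker than PFA with preconditioning. HaoChen et al. (2022) report the same order empirically, with accuracies of 54.7, 67.4 and 72.0 on Living-17. Our results concern population minimizers, and we have not tested whether this mechanism causes those gaps.

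## 4 Proof Sketch

**Key challenge.** Features of different clusters are nearly orthogonal, so transfer is decided by terms of order $\alpha$. There are two such terms. For $x\in T_i$, let $p(x)=\phi(x,S_i)-\phi(x,S_j)$, and let $\bar p$ be its mean on $T_i$. Up to scaling and second-order terms, the score of class $i$ minus that of class $j$ is

$$\frac{\bar p}{\sigma}-u(x),\qquad\text{where } L_0u=\bar p-p\ \text{ and }\ \mathbb E_{T_i}u=0.\tag{5}$$

Here $L_0$ is the Laplacian of the edges inside the clusters. The first term records which classes correspond. The second records how close $x$ is to the places where the connections to $S_i$ concentrate. Increasing $\sigma$ shrinks the first term and leaves the second unchanged.

### 4.1 Warmup case: two kinds of target points

Suppose a $\mu$ fraction of $T_i$ has $p=\rho$, the rest has $p=\alpha$, and the cluster is a complete graph with gap $\lambda$. Then $u=(\bar p-p)/\lambda$. On the first group, (5) equals $\bar p/\sigma-(\bar p-\rho)/\lambda$.

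When $\lambda\ll\sigma$, this vanishes for $\bar p$ only slightly above $\rho$. A few well-connected points thus cancel the signal for everyone else. A continuity argument makes the cancellation exact. The affected features can then be permuted between classes by an orthogonal map that fixes all source features.

### 4.2 When the regularization is weak

For small $\sigma$ we need the largest possible mass of $\{u\ge\bar p/\sigma\}$. The bounds $\rho\le p\le\alpha$ limit the flux of $u$ through each of its level sets. Together with the spectral gap, this reduces the problem to minimizing $\int_0^1\psi'^2$ over functions $\psi$ lying above an explicit obstacle. The optimal $\psi$ gives (1), and its slopes define a weighted path on which the bound is nearly attained.

### 4.3 When the head does not average

The inner product of a target feature with a single source feature has a third term, the analogue of $u$ on the source side. It has mean zero, so class means cancel it. The max-margin probe instead puts its weight on the examples of smallest margin, and these can be exactly the ones for which the term is largest. Its maximum over $n$ examples can be of order $(\alpha/\lambda)\ln n$, which competes with the signal $\rho/\sigma$.

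## A Contrastive representations to first order

We work in $L^2(w)$, with $\langle g,h\rangle=\sum_xw(x)g(x)h(x)$. The Laplacian is

$$Lg(x)=\frac1{w(x)}\sum_{x'}w(x,x')(g(x)-g(x')).$$

Write $L=L_0+B$, where $L_0$ keeps the edges inside clusters and $B$ keeps the others. Let $\Pi_0$ be the orthogonal projection onto functions that are constant on each cluster. Let $\Gamma$ be the pseudo-inverse of $L_0$, which acts on each cluster separately.

Assumption 2.2 gives $\Gamma L_0=I-\Pi_0$, $\Gamma\Pi_0=0$ and $\|\Gamma\|\le1/\lambda$. Assumption 2.1 gives $0\preceq B\preceq2\alpha I$. Suppose $4\alpha\le\nu$. By the min-max principle, $L$ has $m$ eigenvalues in $[0,2\alpha]$, and the others are at least $\lambda$. Let $\Pi$ be the spectral projection for the first $m$, and put

$$K_0=\Pi(I-L/\sigma).$$

A representation $f$ defines the operator $Kg(x)=\sum_{x'}w(x')\langle f(x),f(x')\rangle g(x')$. We use Proposition C.1 of HaoChen et al. (2022): *if $f$ minimizes $\mathcal L_\sigma$, then $K$ is a best positive semidefinite approximation of rank at most $k$ to $I-L/\sigma$ in Frobenius norm.* Thus $K$ keeps the $k$ largest eigenvalues of $I-L/\sigma$, with some choice of eigenvectors, and replaces negative ones by zero. In particular, $K=K_0$ for admissible $k$.

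**Lemma A.1.** *Under Assumptions 2.1 and 2.2 with $4\alpha\le\nu$, we have $\|K_0-\Pi_0\|\le6\alpha/\nu$ and*

$$K_0=\Pi_0-\sigma^{-1}\Pi_0B\Pi_0-\Gamma B\Pi_0-\Pi_0B\Gamma+Z,$$

*where $\|Z\|\le88\alpha^2/(\lambda\nu)$ and $\operatorname{rank}Z\le3m$.*

*Proof.* Let $X=(I-\Pi_0)\Pi$. Applying $\Gamma$ to $L_0\Pi+B\Pi=\Pi L\Pi$ gives

$$X=-\Gamma B\Pi+\Gamma X L\Pi.\tag{6}$$

Since $\|X\|\le1$ and $\|L\Pi\|\le2\alpha$, we get $\|X\|\le4\alpha/\lambda$. The projections $\Pi$ and $\Pi_0$ have equal rank, so $\|\Pi-\Pi_0\|=\|X\|$. Hence $\|K_0-\Pi_0\|\le4\alpha/\lambda+2\alpha/\sigma$, which proves the first claim.

Substituting these bounds in (6) gives $\|X\Pi_0+\Gamma B\Pi_0\|\le16\alpha^2/\lambda^2$. Relative to $\Pi_0$, the off-diagonal blocks of $\Pi-\Pi_0$ are $X\Pi_0$ and its adjoint. The diagonal blocks are $-\Pi_0(I-\Pi)\Pi_0$ and $XX^*$, each of norm at most $16\alpha^2/\lambda^2$. Therefore

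$$\|\Pi-\Pi_0+\Gamma B\Pi_0+\Pi_0B\Gamma\|\le64\alpha^2/\lambda^2.$$

Next, $L\Pi_0=B\Pi_0$ gives $L\Pi=\Pi B\Pi_0\Pi+(L\Pi)X$. The first term is within $16\alpha^2/\lambda$ of $\Pi_0B\Pi_0$, and the second has norm at most $8\alpha^2/\lambda$. So $\|Z\|\le64\alpha^2/\lambda^2+24\alpha^2/(\lambda\sigma)$. Finally, the range of $Z$ lies in the sum of the ranges of $\Pi$, $\Pi_0$ and $\Gamma B\Pi_0$. ∎

For a cluster $C'$, put $p_{C'}(x)=\phi(x,C')$. Then $B1_{C'}=1_{C'}-p_{C'}$. So for $x$ in a cluster $C\ne C'$,

$$(K_01_{C'})(x)=\frac{\phi(C,C')}{\sigma}+(\Gamma p_{C'})(x)+(Z1_{C'})(x).\tag{7}$$

## B An optimal tail inequality

In this section $\pi$ is a positive probability vector on a finite set, $c(x,x')\ge0$ are symmetric conductances, and

$$\Delta g(x)=\frac1{\pi(x)}\sum_{x'}c(x,x')(g(x)-g(x')).$$

The chain has *gap at least $\lambda$* if $\mathbb E_\pi[g\Delta g]\ge\lambda\operatorname{Var}_\pi g$ for all $g$. The *jump rate* at $x$ is $\sum_{x'\ne x}c(x,x')/\pi(x)$. Define

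$$H(y)=\begin{cases}1/y,&0<y\le1,\\ e^{4-4y},&y\ge1.\end{cases}$$

**Lemma B.1.** *Let the gap be at least $\lambda$. Suppose $\mathbb E_\pi u=0$ and $-b\le\Delta u\le a$, with $a,b>0$. For $s>0$, the mass $\mu=\pi(u\ge s)$ satisfies*

$$\frac{\mu}{1-\mu}\le\frac ba\,H\Big(\frac{\lambda s}{a}\Big).$$

*Proof.* Since $u$ has mean zero, $\mu<1$, and we may assume $\mu>0$. Let $G(t)=\pi(u>t)$ and $J(z)=\min\{az,b(1-z)\}$. All integrals in $t$ are over $[\min u,\max u)$, where $0<G<1$.

The flux through level $t$ is

$$\sum_{u(x)>t\ge u(x')}c(x,x')(u(x)-u(x'))=\mathbb E[1_{u>t}\Delta u]=-\mathbb E[1_{u\le t}\Delta u]\le J(G(t)).$$

For Lipschitz $\chi$ and $u(x)>u(x')$, Cauchy–Schwarz gives

$$\big(\chi(u(x))-\chi(u(x'))\big)^2\le(u(x)-u(x'))\int_{u(x')}^{u(x)}\chi'^2.$$

Summing over edges and using the gap, we obtain

$$\lambda\operatorname{Var}\chi(u)\le\int\chi'(t)^2J(G(t))\,dt.\tag{8}$$

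Define $\psi(z)=\sqrt{J(z)(1-z)}$ on $[\mu,1]$, and extend it linearly to $[0,\mu]$ with $\psi(0)=0$. Choose $\chi'=\psi(G)/J(G)$. The right side of (8) becomes $Q=\int\psi(G)^2/J(G)\,dt$.

Couple $u$ with a uniform variable $V\in[0,1]$ so that $u>t$ exactly when $V<G(t)$. Since $\psi(0)=\psi(1)=0$, we have $\mathbb E\psi'(V)=0$ and $\mathbb E[1_{u>t}\psi'(V)]=\psi(G(t))$. Hence

$$\operatorname{Cov}\big(\chi(u),\psi'(V)\big)=\int\chi'(t)\psi(G(t))\,dt=Q.$$

Cauchy–Schwarz and (8) give $Q^2\le(Q/\lambda)\int_0^1\psi'^2$.

For $t<s$ we have $G(t)\ge\mu$, and so $\psi(G)^2/J(G)=1-G$. Consequently,

$$s\le\mathbb E(s-u)_+=\int_{t<s}(1-G(t))\,dt\le Q\le\frac1\lambda\int_0^1\psi'^2.\tag{9}$$

It remains to compute the last integral. Put $z_*=b/(a+b)$, $\omega=a\mu/(b(1-\mu))$ and $y=\lambda s/a$. We must show that $\omega\le H(y)$.

If $\mu\ge z_*$, then $\omega\ge1$ and $\psi=\sqrt b\,(1-z)$ on $[\mu,1]$. So $\int\psi'^2=b(1-\mu)/\mu=a/\omega$. By (9), $y\le1/\omega\le1$, as required.

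If $\mu<z_*$, then $\omega<1$ and $\psi=\sqrt{az(1-z)}$ on $[\mu,z_*]$. Using $b(1-z_*)=az_*$,

$$
\int_0^1\psi'^2=a(1-\mu)+a\int_\mu^{z_*}\Big(\frac1{4z(1-z)}-1\Big)dz+b(1-z_*)=a\Big(1+\frac14\ln\frac1\omega\Big).\tag{10}
$$

By (9), $\omega\le e^{4-4y}$, which is the claim for $y\ge1$. For $y<1$ we have $\omega<1<H(y)$. ∎

The next lemma shows that paths attain (10) in the limit.

**Lemma B.2.** *With $z_*$ and $\omega$ as above, let $0<\mu\le z_*$ and $y<1+\frac14\ln(1/\omega)$. There is a path on $\{0,\dots,\ell\}$ with gap $\lambda$ and $\pi_0=\mu$, and a mean-zero function $u$, such that $\Delta u\in\{a,-b\}$ and $\lambda u_0/a>y$. The masses, the conductances divided by $\lambda$, and $\lambda u_0/a$ depend only on $\mu,z_*,y$. If $\mu=z_*$, the jump rates are at most $\lambda$ and $\lambda u_0/a=1$.*

*Proof.* Take points $0=t_0<t_1<\dots<t_{\ell+1}=1$ with $t_1=\mu$ and $t_\ell=z_*$. Set

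$$\pi_j=t_{j+1}-t_j,\qquad\psi_j=\sqrt{at_j(1-t_j)},\qquad d_j=\frac{\psi_{j+1}-\psi_j}{\pi_j}.$$

By strict concavity, $d_0>\dots>d_\ell$. Give the edge $\{j-1,j\}$ conductance $c_j=\lambda\psi_j/(d_{j-1}-d_j)$. Then

$$\pi_j(\Delta d)_j=\lambda(\psi_{j+1}-\psi_j)=\lambda\pi_jd_j.$$

So $d$ is an eigenfunction with exactly one sign change. By Sturm's oscillation theorem for tridiagonal matrices, $\lambda$ is the gap.

Let $u$ be the mean-zero solution of $\Delta u=a$ on $\{0,\dots,\ell-1\}$ and $\Delta u=-b$ at $\ell$. It exists because $az_*=b(1-z_*)$. Summing the equation over the vertices before $j$ gives $c_j(u_{j-1}-u_j)=at_j$. Therefore

$$u_0=\sum_{j=1}^\ell(1-t_j)(u_{j-1}-u_j)=\frac1\lambda\sum_{j=1}^\ell\psi_j(d_{j-1}-d_j)=\frac1\lambda\sum_{j=0}^\ell\pi_jd_j^2 .$$

The last sum tends to (10) as the partition of $[\mu,z_*]$ is refined, so a fine enough partition works. If $\mu=z_*$, then $\ell=1$, $c_1=\lambda\pi_0\pi_1$, and the sum equals $a$. ∎

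We now connect $H$ to (1). For $\bar p\in(\rho,\alpha)$, put

$$a=\bar p-\rho,\qquad b=\alpha-\bar p,\qquad y=\frac{\lambda\bar p}{\sigma a}.\tag{11}$$

As $\bar p$ varies, $y$ ranges over $(\theta,\infty)$, and direct substitution gives $b/a=\kappa(y/\theta-1)$. The function $(y/\theta-1)H(y)$ increases for $y\le1$. For $y\ge1$, its derivative has the sign of $\theta+\frac14-y$. Hence

$$\max_{\bar p}\ \frac baH(y)=\kappa\Psi(\theta),\qquad\text{attained at }y=\max\{1,\theta+\tfrac14\}.\tag{12}$$

## C Proof of Theorem 3.1

**Reduction to class means.** Let $P$ denote multiplication by $1_S$. By the usual formula for kernel ridge regression, the score of class $i$, multiplied by $1+\zeta$, is $Kh_i$, where

$$h_i=(1+\zeta)(PKP+\zeta I)^{-1}1_{S_i}.$$

For $\zeta=\infty$, take $h_i=1_{S_i}$. The difference

$$h_i-1_{S_i}=(PKP+\zeta I)^{-1}P(\Pi_0-K)1_{S_i}$$

is supported on $S$ and has norm at most $\|K-\Pi_0\|\|1_{S_i}\|/\zeta$. On $T$, we have $K(h_i-1_{S_i})=(K-\Pi_0)(h_i-1_{S_i})$. Since $K=K_0$, Lemma A.1 and (7) show that for $x\in T_i$ and every $j$,

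$$Kh_j(x)=\frac{\phi(T_i,S_j)}\sigma+(\Gamma p_{S_j})(x)+e_j(x),\qquad\|1_Te_j\|^2\le\delta^2w(S_j).$$

By Chebyshev's inequality, for every $\varepsilon>0$,

$$\Pr_{x\sim T}\Big[\max_j|e_j(x)|\ge\varepsilon\Big]\le\frac{\delta^2}{\varepsilon^2}\cdot\frac{w(S)}{w(T)}.\tag{13}$$

**Proof of (3).** Take $\varepsilon=\eta\rho/(2\sigma)$ and fix $j\ne i$. On $T_i$, the function $p=p_{S_i}-p_{S_j}$ takes values in $[\rho,\alpha]$. Let $\bar p$ be its mean and let $u=-\Gamma p$. Outside the event in (13), class $j$ can tie or beat class $i$ only if

$$u(x)\ge(1-\eta)\bar p/\sigma.$$

If $\bar p\in\{\rho,\alpha\}$, then $p$ is constant and $u=0$, so this does not happen. Otherwise, $L_0u=\bar p-p\in[-b,a]$, with $a$ and $b$ as in (11). Apply Lemma B.1 on $T_i$, and then (12) with $\sigma/(1-\eta)$ in place of $\sigma$. The event has conditional probability at most $\mu^*(\kappa,(1-\eta)\theta)$. A union bound over $j$ proves (3).

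**Proof of (4).** We may assume $\lambda\ge2\sigma$, since otherwise the bound exceeds $1$. Take $\varepsilon=\rho/(8\sigma)$, fix $i$, and write $\bar p_j=\phi(T_i,S_j)$.

Apply Lemma B.1 to $-\Gamma p_{S_i}$ with $a=\bar p_i$, $b=\alpha$ and $s=\bar p_i/(2\sigma)$. It shows that $Kh_i-e_i\ge\rho/(2\sigma)$ outside a fraction $\kappa e^{4-2\lambda/\sigma}$ of $T_i$.

For $j\ne i$ with $\bar p_j>0$, apply it to $\Gamma p_{S_j}$ with $a=\rho/8$, $b=\bar p_j$ and $s=\rho/(8\sigma)$. It shows that $Kh_j-e_j\le\rho/(4\sigma)$ outside a fraction $(8\bar p_j/\rho)e^{4-4\lambda/\sigma}$. If $\bar p_j=0$, this inequality holds on all of $T_i$.

Since $\sum_j\bar p_j\le\alpha$, the exceptional fractions sum to at most $9\kappa e^{4-2\lambda/\sigma}$. Outside them and the event in (13), class $i$ has the strictly largest score. ∎

## D Proof of Theorem 3.2

**The path.** We choose $y$, which determines $\bar p,a,b$ through (11) as fixed multiples of $\alpha$.

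- If $\theta\le3/4$, take $y\in(\max\{\theta,\lambda\},1)$ so close to $1$ that $z_*\ge\mu$. This is possible because $b/a\to\kappa\Psi(\theta)$ as $y\to1$. Apply Lemma B.2 with end mass $z_*$.
- If $\theta>3/4$, take $y=\theta+\frac14$. By (12), $\mu<\mu^*$ means $\omega<e^{4-4y}<1$. Apply Lemma B.2 with end mass $\mu$.

In both cases we get a path with $\pi_0\ge\mu$ and a function $p=\bar p-\Delta u$ with values in $\{\rho,\alpha\}$. The number $\xi_0=\sigma u_0/\bar p=\lambda u_0/(ay)$ exceeds $1$ and does not depend on $\alpha$.

Fix $1<\xi_-<\xi_0<\xi_+$ such that $\lambda<1$ and $\xi_+$ times the largest jump rate is below $1$. In the first case this is possible because $\xi_0\lambda=\lambda/y<1$. In the second it holds for all $\lambda$ below some $\lambda_0(\kappa,\theta,\mu)$.

**The graph.** For $\xi\in[\xi_-,\xi_+]$, take $r$ disjoint copies $S_i\cup T_i$ of the following component, and divide all weights by $2r$.

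- $T_i$ is the path, with vertex weights $\pi_j$ and edge weights $\xi c_j$. Call its vertex $0$ by the name $x_i$.
- $S_i$ has $k+1$ vertices of weight $1/(k+1)$, joined pairwise by edges of weight $\lambda/(k+1)^2$.
- Each $x\in T_i$ is joined to each vertex of $S_i$ with weight $\pi(x)p(x)/(k+1)$.
- Self-loops make up the remaining vertex weights. They are nonnegative for small $\alpha$.

Then $\phi(x,S_i)=p(x)$ on $T_i$ and $\phi(z,T_i)=\bar p$ on $S_i$. The gaps of $T_i$ and $S_i$ are $\xi\lambda$ and $\lambda$. So Assumptions 2.1–2.3 hold.

**The minimizers.** Let $U$ be the space of functions supported on $S$ with mean zero on each $S_i$. It has dimension $rk$, and $L=(\lambda+\bar p)I$ on it. On $U^\perp$ we have $L\succeq\xi\lambda(I-\Pi_0)$, and $\xi\lambda>\lambda+\bar p$ for small $\alpha$. Thus $U$ is exactly the eigenspace that follows the first $2r$ eigenvalues.

Every minimizer therefore has $K=K_0+K'$, where $K'$ is self-adjoint with range in $U$. The kernel of $K'$ vanishes whenever one argument lies in $T$. The operator $K_0$ is a function of $L$, so it consists of $r$ identical blocks. Its range lies in $U^\perp$. We conclude:

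- $\langle f(x_i),f(z)\rangle=0$ for $z\in S_j$ with $j\ne i$;
- $\langle f(x_i),f(z)\rangle=(K_01_{S_i})(x_i)/w(S_i)$ for every $z\in S_i$;
- the vectors $f(x_1),\dots,f(x_r)$ are orthogonal and have equal norms.

**Tuning $\xi$.** The weight of $x_i$ does not depend on $\alpha$. So (7) gives

$$(K_01_{S_i})(x_i)=\frac{\bar p}\sigma\Big(1-\frac{\xi_0}\xi\Big)+O(\alpha^2).$$

For small $\alpha$, this is negative at $\xi_-$ and positive at $\xi_+$. It is continuous in $\xi$, because the first $2r$ eigenvalues stay separated from the rest. It therefore vanishes at some $\xi$. This value defines the first graph and proves part 1.

**Part 2.** Fix a minimizer $f$ on the first graph. The vectors $f(x_i)$ are orthogonal to each other and to all source features, and they have equal norms. So for each $c\in\mathbb Z_r$ there is an orthogonal matrix $O_c$ that fixes all source features and sends $f(x_i)$ to $f(x_{i+c})$.

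The minimizers $O_cf$ all give the learner the same input. Under $O_cf$, the vector $f(x_j)$ represents a point with label $j-c$. Any prediction on this vector is correct for exactly one $c$. The expected error, averaged over $c$, is thus at least $(1-1/r)\pi_0$, and some $c$ attains this bound.

**Part 3.** The second graph uses $\xi=\xi_-$. Each $1_{S_j}$ is an eigenvector of $PKP$, with a common nonnegative eigenvalue. So the ridge scores are a common positive multiple of the functions $K1_{S_j}$. At $x_i$, the score of class $i$ is negative and all other scores are zero. Every $x_i$ is misclassified. ∎

## E Proof of Theorem 3.3

Rescale the features to $\hat f=f/\sqrt m$, which does not change any prediction. Let $Z(x,x')$ be the kernel of $Z$ with respect to $w$. Since all clusters have weight $1/m$, Lemma A.1 gives, for $x\in C$ and $x'\in C'$,

$$
\langle\hat f(x),\hat f(x')\rangle=\mathbb 1[C=C']+\frac{\phi(C,C')-\mathbb 1[C=C']}\sigma+(\Gamma p_{C'})(x)+(\Gamma p_C)(x')+\frac{Z(x,x')}m .\tag{14}
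$$

Write the examples as $x_j$, with signs $y_j=\pm1$. The max-margin vector has the form $\sum_j\tau_jy_j\hat f(x_j)$ with $\tau_j\ge0$. Every margin is at least $1$, with equality when $\tau_j>0$. Let $A_i$ be the sum of the $\tau_j$ over class $i$.

Suppose each entry of the sample Gram matrix is within $\varepsilon\le1/4$ of the same-class indicator. Then the difference of one feature from each class separates the sample. The margin of a class-$i$ example is within $\varepsilon(A_1+A_2)$ of $A_i$. A support vector from the class with the larger $A_i$ gives $\max_iA_i\le1/(1-2\varepsilon)$. The margin constraints give $\min_iA_i\ge1-2\varepsilon\max_iA_i$. Hence

$$A_1,A_2=1+O(\varepsilon).\tag{15}$$

**Part 1.** We write $O_P$ for bounds in probability that are uniform over graphs. The operator $Z$ has trace norm $O(\alpha^2)$. This norm bounds both $\mathbb E|Z(x,x)|$ and $\mathbb E|Z(x,x')|$ for independent $x,x'\sim w$, and conditioning on clusters costs a factor of at most $m^2$. On each cluster, $p_C$ ranges in an interval of length $\alpha$, so $\Gamma p_C$ has root mean square at most $\alpha/\lambda$ there.

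Thus (15) holds with $\varepsilon=O_P(\alpha)$. By (14), the score of a random $x\in T_1$ is at least

$$
\frac\rho\sigma+\Gamma(p_{S_1}-p_{S_2})(x)+\min_{x_j\in S_1}(\Gamma p_{T_1})(x_j)-\max_{x_j\in S_2}(\Gamma p_{T_1})(x_j)-O_P(\alpha^2).
$$

This expression involves $2n+1$ random values of functions of the form $\Gamma p$. Apply Lemma B.1 to each, in the unfavorable direction, with $a=b=\alpha$ and $s=\rho/(4\sigma)$. Each exceeds $s$ with probability at most $e^{4-\lambda/(\kappa\sigma)}$, a bound that is trivial when $\lambda s<\alpha$. If none does, the score is at least $\alpha/(4\kappa\sigma)-O_P(\alpha^2)$, which is positive except with probability $o(1)$. The case $x\in T_2$ is symmetric.

**Part 2.** Let $j_0=\lceil\log_4(4\kappa)\rceil$ and $\ell=j_0+\lfloor10\lambda/(\kappa\sigma)\rfloor$. Each $S_i$ is the path $\{0,\dots,\ell\}$ with masses $\pi_j\propto4^{-j}$ and conductance $4\lambda\pi_j$ on $\{j-1,j\}$. This walk moves up at rate $\lambda$ and down at rate $4\lambda$. Its nonzero eigenvalues are $5\lambda-4\lambda\cos(j\pi/(\ell+1))\ge\lambda$, and its jump rates are at most $1/2$. Also,

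$$\pi_\ell\ge\tfrac34\,4^{-\ell}\ge\frac{e^{-14\lambda/(\kappa\sigma)}}{22\kappa}.$$

Put $q_j=(\alpha/2)\mathbb 1[j\ge j_0]$. Its mean satisfies $\bar q\le(\alpha/2)4^{-j_0}\le\rho/8\le\alpha/24$.

Each $T_i$ is a single vertex of weight $1$. Join vertex $j$ of $S_i$ to $T_i$ with weight $\pi_j(\rho+\bar q)$, and to $T_{3-i}$ with weight $\pi_jq_j$. Add self-loops and divide all weights by $4$. Since $\rho+\bar q+\alpha/2\le\alpha$, Assumptions 2.1–2.3 and (2) hold. By (7), the class-mean head prefers the correct class at each $T_i$ by $\rho/\sigma+O(\alpha^2)$. Its error is $0$ for small $\alpha$.

Let $v=\Gamma q$ on the path. It is $\alpha$ times a fixed function, and

$$4\lambda\pi_j(v_j-v_{j-1})=\sum_{j'\ge j}\pi_{j'}(q_{j'}-\bar q).$$

Thus $v$ is strictly increasing, and its increments for $j\ge j_0$ are at least $11\alpha/(96\lambda)$. Since $v$ has mean zero and the vertices below $j_0$ have mass at least $11/12$,

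$$v_\ell\ge\frac{11}{12}\,(\ell-j_0+1)\,\frac{11\alpha}{96\lambda}>\frac\rho\sigma .$$

The vertex weights do not depend on $\alpha$, so the remainder in (14) is $O(\alpha^2)$ at every pair. Up to this error, the inner products are:

| Pair | Inner product |
|---|---|
| $x,x'\in S_i$ | $1-(\rho+2\bar q)/\sigma-v(x)-v(x')$ |
| $x\in S_1,\ x'\in S_2$ | $0$ |
| $T_i$ and $x\in S_i$ | $(\rho+\bar q)/\sigma$ |
| $T_i$ and $x\in S_{3-i}$ | $\bar q/\sigma+v(x)$ |

By (15), $A_i=1+O(\alpha)$ for every sample. The margin of an example $x\in S_i$ is a class-dependent constant minus $A_iv(x)$, up to $O(\alpha^2)$.

Suppose the sample contains vertex $\ell$ of both source classes. This has probability at least $1-2e^{-n\pi_\ell}$. For small $\alpha$, independently of $n$, vertex $\ell$ has strictly the smallest margin in each class, so it carries all of that class's weight. The score at $T_1$ is then

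$$A_1\frac{\rho+\bar q}\sigma-A_2\Big(\frac{\bar q}\sigma+v_\ell\Big)+O(\alpha^2)=\frac\rho\sigma-v_\ell+O(\alpha^2)<0 .$$

By symmetry, the score at $T_2$ is positive. Both target classes are misclassified. ∎
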